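# Tight Smoothed Bounds for Bidirectional Search on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidirectional search is known to take sublinear time on several random graph models and under expansion assumptions. We show that a small amount of noise suffices, whatever the network looks like. Take an undirected graph with $m$ edges and add about $k\le m/2$ random edges, with endpoints chosen in proportion to degree.

If the graph is unweighted, then with high probability a balanced bidirectional BFS answers every query after reading $\tilde O(m/k^{1/3})$ edges. If it is also connected, the bound $\tilde O(m^{5/4}/k^{3/4})$ holds as well. Here the new edges may be parallel and take random positions in the adjacency lists; otherwise the maximum degree must be added. For polynomially bounded integer lengths, where a new edge gets the mean length of one random edge at each end, bidirectional Dijkstra settles $\tilde O(m/k^{1/3})$ vertices.

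For $k=m^\gamma$ with $0<\gamma<1$, we prove matching lower bounds up to logarithmic factors, both for weighted and for connected unweighted graphs. They concern a worst-case pair in a graph of maximum degree 3, and they hold for every algorithm that outputs a shortest path, even one that knows the unperturbed graph.

**Keywords:** bidirectional BFS · bidirectional Dijkstra · smoothed analysis · sublinear algorithms

## 1 Introduction

On many real-world networks, searching from both ends of a query finds a shortest path after inspecting a tiny part of the graph. The measured cost is often near $\sqrt m$ or below, while on road-like networks it stays close to linear [6, 9].

Two kinds of explanations have been given. The first assumes that the whole network is drawn from a particular distribution [7, 9, 11]. Bläsius and Wilhelm [8] point out that this gives no guarantee for networks whose edges depend on each other in other ways. They give an explanation of the second kind: the search is sublinear if the search spaces of the queried pair keep expanding for long enough. Their condition separates fast from slow instances well in experiments, but it leaves open why networks of so many different origins should be fast.

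We show that the origin hardly matters. An adversary may build almost the entire network, with any degrees and any dependencies. If $m^{0.01}$ random edges are then added, all queries become polynomially sublinear. We also determine the exact trade-off between noise and running time.

**Intuition.** After adding $k$ random edges, two fixed sets of $K$ edges are joined by about $kK^2/m^2$ of them. This suggests that the searches meet at $K\approx m/\sqrt k$. However, search spaces are not fixed sets. Once a search has read part of the graph, it has already followed all random edges there. The other search can only hit the part that is *pending*, that is, certain to be read but not read yet.

This changes the answer. Suppose the network consists of about $k$ clusters of size $m/k$ that are far apart. The random edges can form a critical random graph on the clusters, which has several components of about $k^{2/3}$ clusters [2]. Two searches can then read $m/k^{1/3}$ edges each without meeting.

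No network is worse. The number of pending edges behaves like a random walk. The adversary influences its drift, but the drift can only decrease over time, so it cannot hold the walk in a narrow range. The resulting fluctuations give the other search a large enough target.

**Contribution.** In the perturbation model of Section 2, the following bounds hold with high probability for all pairs $s,t$ at once.

| Unperturbed graph | Search | Bound | |
|---|---|---|---|
| unweighted | BFS | $\tilde O\big(m\sqrt{d(s,t)/k}\big)$ edges | Theorem 1 |
| unweighted | BFS | $\tilde O(m/k^{1/3})$ edges | Theorem 2 |
| polynomial integer lengths | Dijkstra | $\tilde O(m/k^{1/3})$ vertices | Theorem 2 |
| connected, unweighted | BFS | $\tilde O(m^{5/4}/k^{3/4})$ edges | Theorem 3 |

The BFS balances the total work of its two sides and stops at the first meeting edge. If it alternates by the greedy rule of [8, 9] instead, the bounds gain a factor $d(s,t)$.

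Theorem 4 gives lower bounds for all algorithms that output a shortest path, when $k=m^\gamma$ and $0<\gamma<1$. On connected unweighted graphs, the smoothed query complexity is thus

$$\tilde\Theta\big(\min\{m/k^{1/3},\ m^{5/4}/k^{3/4}\}\big),$$

with a change of regime at $k=m^{3/5}$. On weighted graphs of bounded degree it is $\tilde\Theta(m/k^{1/3})$. In Section 4 we deduce sublinear bounds for homogeneous geometric networks with long-range edges.

**Related work.** Birthday arguments for bidirectional search on random inputs go back to Luby and Ragde [15] and to Borassi and Natale [9]. Bläsius et al. [7] prove sublinear time on hyperbolic random graphs and linear time on Euclidean ones. Cerf et al. [11] obtain $n^{1/2+o(1)}$ for random pairs in scale-free models. Alon et al. [3] bound the cost for most targets in strong regular expanders, and prove an $\Omega(\sqrt n)$ lower bound on random regular graphs. Work on instance optimality [4, 13, 17] compares bidirectional search with other algorithms, but does not say when it is sublinear.

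Smoothed analysis is due to Spielman and Teng [18]. Flaxman and Frieze [12] and Krivelevich, Reichman and Samotij [14] show that linearly many random edges give connected graphs logarithmic diameter. Small diameter alone does not make the search sublinear, as two binary trees joined at their leaves show [8].

We borrow the idea of cutting a connected graph into connected pieces from [14]. Treating an exploration as a random walk is standard for critical random graphs [2, 16]. Using fluctuations to rule out two large adjacent clusters is in the spirit of Aizenman, Kesten and Newman [1].

## 2 Preliminaries

Let $G$ be an undirected graph with $m$ edges and no isolated vertices. Edge lengths are positive integers bounded by a fixed polynomial in $m$, and $G$ is *unweighted* if they all equal 1.

A *slot* is one end of an edge. Slot $x$ has a vertex $v(x)$ and the length $\ell(x)$ of its edge. There are $M=2m$ slots, numbered vertex by vertex. For $1\le k\le M/4$, let

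$$q=\frac{2k}{M^2},\qquad b=\frac1{qM}=\frac{M}{2k}\ge 2 .$$

Each unordered pair of distinct slots is a *link* independently with probability $q$. So there are about $k$ links, and about one slot in $b$ has one.

The perturbed graph $G_k$ consists of $G$ and, for each link $\{x,y\}$, an edge $v(x)v(y)$ of length $(\ell(x)+\ell(y))/2$. Loops and parallel edges are kept. The adjacency list of a vertex gives, slot by slot, the original edge and the new edges at that slot. We write $d$ for distance in $G_k$ and $d_G$ for distance in $G$.

All upper-bound proofs also allow additional *empty* slots, which have length 1 and no original edge. Then $M$ counts all slots, $m$ stands for $M/2$, and each vertex only needs to have some slot. This is used in Section 4.

*With high probability* (w.h.p.) means with probability $1-O(1/M)$. We write $C$ for a sufficiently large constant, and $\tilde O$ hides polylogarithmic factors. A slot has $j$ or more links with probability at most $2^{-j}$. Hence w.h.p. every slot accounts for at most $\Lambda=O(\log M)$ list entries.

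**The searches.** The bidirectional BFS maintains disjoint balls around $s$ and $t$. An *exploration step* reads the lists of the outermost layer of one ball, in order of vertex numbers. The search stops at the first entry that leads into the other ball, which yields a shortest path. It also stops if a layer is empty.

The *cumulative* strategy advances the ball with the smaller degree sum. We write $c_{\rm bi}(s,t)$ for the number of entries it reads. The *greedy* strategy [9] compares the degree sums of the two outermost layers instead.

Bidirectional Dijkstra alternately settles one vertex on each side. It stops when a side runs out of vertices, or when the distances of the last vertices settled on the two sides sum to more than the length of the best path seen. This happens as soon as the sum exceeds $d(s,t)$, because every vertex of a shortest path is then settled on some side.

## 3 Performance Guarantees for Perturbed Networks

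Section 3.1 reduces the running time to a single quantity, the width of a search. Sections 3.2 to 3.4 bound the width in three ways, and Section 3.5 gives the lower bounds. Two routine proofs are in the appendix.

### 3.1 Pending Slots and Basic Properties

Fix a vertex $t$. The *key* of a slot $z$ is $\kappa(z)=d(t,v(z))+\ell(z)/2$. List the slots of finite key as $x_1,x_2,\dots$ in lexicographic order of $(\kappa(z),z)$. The *scan* from $t$ reads $x_i$ in step $i$ and thereby learns all links at $x_i$. In an unweighted graph, this is the order in which the BFS reads the slots.

Let $g(y,z)=\ell(y)/2+d_G(v(y),v(z))+\ell(z)/2$. We define *tentative keys* by $\kappa_0(z)=d_G(t,v(z))+\ell(z)/2$ and

$$\kappa_i(z)=\min\Big\{\kappa_{i-1}(z),\ \min_y\big(\kappa(x_i)+g(y,z)\big)\Big\},$$

where $y$ ranges over the slots outside $\{x_1,\dots,x_i\}$ that are linked to $x_i$.

**Lemma 1.** *We have $\kappa_i(z)\ge\kappa(z)$, with equality once all slots of key less than $d(t,v(z))$ have been read. In particular, $x_{i+1}$ is the unread slot minimizing $(\kappa_i(z),z)$.*

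*Proof.* Every term in the minimum comes from a walk in $G_k$, which gives the inequality. If a shortest path to $v(z)$ uses no link, then $\kappa_0(z)=\kappa(z)$. Otherwise let its last link lead from $x$ to $y$. Then $\kappa(x)<d(t,v(y))<\kappa(y)$, so $x$ is read before $y$, and $\kappa(z)=\kappa(x)+g(y,z)$. Equality holds once $x$ is read, and $\kappa(x)<d(t,v(z))$. ∎

Thus the first $i$ steps determine $x_{i+1}$ and its key. Given these steps, the pairs of unread slots are still links independently with probability $q$.

A *threshold* is a pair $\vartheta$ consisting of a possible finite key and a slot. Keys are polynomially bounded half-integers, so there are $M^{O(1)}$ thresholds. Put

$$U_i^\vartheta=\{z:(\kappa_i(z),z)\le\vartheta\},\qquad P_i^\vartheta=U_i^\vartheta\setminus\{x_1,\dots,x_i\}.$$

The slots in $P_i^\vartheta$ are *pending*.

Fix an integer $K$. We call $t$ *$K$-large* if its scan has at least $K$ steps. In that case let $A_t=\{x_1,\dots,x_K\}$ and $\vartheta_t=(\kappa(x_K),x_K)$, and define the *width*

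$$w_t=\max_{0\le i<K}|P_i^{\vartheta_t}|.$$

By Lemma 1, $x_{i+1}\in P_i^{\vartheta_t}\subseteq A_t$ for all $i<K$. Two vertices $s,t$ are *$K$-separated* if both are $K$-large, $A_s$ and $A_t$ are disjoint, and no link joins $A_s$ to $A_t$.

The next lemma is deterministic and is proved in the appendix.

**Lemma 2.** *Suppose every slot accounts for at most $\Lambda$ entries.*

1. *Let $G$ be unweighted. Suppose $c_{\rm bi}(s,t)>2\Lambda K$, or the greedy strategy reads more than $\Lambda K$ entries in one exploration step. Then $s,t$ are $K$-separated and $A_t$ meets at most $d(s,t)$ layers.*
2. *Part 1 stays true if the lists are reordered arbitrarily and loops and duplicate edges are removed, provided $\Lambda K$ is replaced by $\Lambda K+\Delta$. Here $\Delta$ is the maximum degree of the resulting graph.*
3. *If bidirectional Dijkstra settles more than $2\Lambda K+4$ vertices, then $s,t$ are $K$-separated.*

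The birthday argument is valid for pending slots.

**Lemma 3.** *For each $K$, with probability at least $1-M^{-2}$, every $K$-separated pair $s,t$ satisfies $w_t<CbM\log M/K$.*

*Proof.* We may assume $K\le M$. Fix $s$, $t$, a threshold $\vartheta$ and $i<K$. Run $i$ steps of the scan from $t$. Let $R$ be the set of slots read, let $P=P_i^\vartheta$, and suppose $|P|\ge CbM\log M/K$.

Now run the scan from $s$, aborting if it is about to read a slot of $R\cup P$. Whenever it reads a slot $x$, the pairs $\{x,y\}$ with $y\in P$ are exposed for the first time. So it completes $K$ steps without finding a link to $P$ with probability at most $(1-q)^{K|P|}\le M^{-C}$.

If a $K$-separated pair violates the claim, this event occurs for $\vartheta=\vartheta_t$ and some $i$, since then $R\cup P\subseteq A_t$. A union bound over the $M^{O(1)}$ choices finishes the proof. ∎

**Overview of our results.** It remains to show that the width is large. We prove lower bounds of order $K/d(s,t)$, $\sqrt{Kb/\log M}$ and $K/\sqrt b$. Each contradicts Lemma 3 once $K$ is large enough.

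The resulting bounds on $c_{\rm bi}$ all come from Lemma 2. They therefore also hold for simple graphs with arbitrary lists after adding $O(\Delta)$, and for the greedy strategy after multiplying by $d(s,t)$.

### 3.2 Short Distances

**Lemma 4.** *If $G$ is unweighted and $t$ is $K$-large, then no layer around $t$ contains more than $w_t$ slots of $A_t$.*

*Proof.* By Lemma 1, all these slots are pending when the previous layer has just been completed. ∎

**Theorem 1.** *If $G$ is unweighted, then w.h.p. all pairs at finite distance satisfy $c_{\rm bi}(s,t)=O\big(m\sqrt{d(s,t)/k}\,\log^{3/2}m\big)$.*

*Proof.* For each $D\le M$, apply Lemma 3 with $K=\lceil\sqrt{CDbM\log M}\rceil$. Suppose a pair at distance $D$ costs more than $2\Lambda K$. By Lemmas 2 and 4, it is $K$-separated and $w_t\ge K/D\ge CbM\log M/K$, a contradiction. Finally, $bM=2m^2/k$. ∎

### 3.3 Arbitrary Graphs

The following lemma is the core of the upper bound. It assumes nothing about the structure of $G$.

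**Lemma 5.** *Let $W\ge b$ and $K\ge CW^2\log M/b$. Then w.h.p. every $K$-large vertex $t$ has $w_t\ge W$.*

*Proof.* Fix $t$ and $\vartheta$, and let $X_i=|P_i^\vartheta|$. Call the scan *confined at time $i$* if $0<X_j<W$ for all $j\le i$. If $t$ is $K$-large and $w_t<W$, then for $\vartheta=\vartheta_t$ the scan is confined at time $K-1$. By a union bound over $t$ and $\vartheta$, it suffices to prove

$$\Pr[\text{confined at time }K-1]\le 4\exp\Big(-\frac{(K-1)b}{16W^2}\Big).\tag{1}$$

Condition on the first $i$ steps, and suppose the scan is confined at time $i$. By Lemma 1, every slot read so far was pending when it was chosen, and $x_{i+1}$ is pending now. A link from $x_{i+1}$ to an unread slot $y$ adds the set

$$J_i(y)=\{z\notin U_i^\vartheta:\ (\kappa(x_{i+1})+g(y,z),\,z)\le\vartheta\}$$

to the pending slots. Hence $X_{i+1}=X_i-1+|\bigcup_yJ_i(y)|$, where each unread $y\ne x_{i+1}$ enters the union independently with probability $q$. Let $\xi_i=\min\{W,|\bigcup_yJ_i(y)|\}$, and let $\mu_i$ be its conditional mean. We use two facts.

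*The drift decreases.* As $i$ grows, the range of $y$ shrinks, $U_i^\vartheta$ grows, and $\kappa(x_{i+1})$ does not decrease. So every $J_i(y)$ shrinks, and $\mu_i$ is non-increasing while the scan is confined.

*The variance is large.* We have $\Pr[\xi_i>0]\le qM=1/b$. Cauchy–Schwarz gives $\mathbb E[\xi_i^2]\ge b\mu_i^2$, so $\operatorname{Var}(\xi_i)\ge(b-1)\mu_i^2\ge b\mu_i^2/2$.

Call time $i$ *early* if $\mu_i\ge1$ and *late* otherwise. Put $Y_i=X_i$ at early times and $Y_i=2W-X_i$ at late times. Let $Y_i'$ be given by the same formula as $Y_i$, with $X_i-1+\xi_i$ in place of $X_i$. Both $Y_i$ and $Y_i'$ lie in $[0,2W]$. At an early time,

$$\mathbb E[Y_i'^2]\ge(Y_i+\mu_i-1)^2+b\mu_i^2/2\ge Y_i^2+b/2 .$$

At a late time we have $Y_i\ge W\ge b$, so

$$\mathbb E[Y_i'^2]\ge Y_i^2+2b(1-\mu_i)+b\mu_i^2/2=Y_i^2+\tfrac b2(2-\mu_i)^2\ge Y_i^2+b/2 .$$

Define $\Phi_i=2(8W^2-Y_i^2)$ at early times, $\Phi_i=8W^2-Y_i^2$ at late times, and $\Phi_i=0$ once the scan is no longer confined.

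If the scan is still confined at time $i+1$, the union had fewer than $W$ elements, so $X_{i+1}=X_i-1+\xi_i$. The only possible change of phase is from early to late. It cannot increase $\Phi$, because $8W^2-Y^2\in[4W^2,8W^2]$ for $Y\in[0,2W]$. Therefore

$$\mathbb E[\Phi_{i+1}\mid\text{first $i$ steps}]\le\Big(1-\frac b{16W^2}\Big)\Phi_i .$$

Since $\Phi_0\le16W^2$, and $\Phi_i\ge4W^2$ while the scan is confined, (1) follows. ∎

**Theorem 2.** *For every $G$ with polynomially bounded integer lengths, w.h.p. bidirectional Dijkstra settles $O(mk^{-1/3}\log^2m)$ vertices of $G_k$ for all pairs. If $G$ is unweighted, the same bound holds for $c_{\rm bi}(s,t)$.*

*Proof.* Let $K=\lceil C(bM^2)^{1/3}\log M\rceil=O(mk^{-1/3}\log m)$. By Lemma 2, it suffices to show that no pair is $K$-separated. This is clear if $K>M$. Otherwise $W=CbM\log M/K$ satisfies $W\ge b$ and $K\ge CW^2\log M/b$. A $K$-separated pair would have $w_t<W$ by Lemma 3 and $w_t\ge W$ by Lemma 5. ∎

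### 3.4 Connected Unweighted Graphs

In a connected unweighted graph, keeping clusters far apart requires long paths. Random edges also land on these paths, which increases the width.

**Lemma 6.** *Let $G$ be connected and unweighted, and let $K$ be even with $Cb\log M\le K\le M/20$. Then w.h.p. every vertex $t$ has $w_t\ge K/(24\sqrt b)$.*

*Proof.* Replace each edge by two opposite arcs, and identify a slot with the arc leaving its vertex. An Euler tour orders the slots so that consecutive ones lie at equal or adjacent vertices. (An empty slot is inserted next to another slot of its vertex.) By the definition of $\kappa_i$, the tentative keys of consecutive slots differ by at most 1. Cut the order into intervals of between $p$ and $2p$ slots, where $p=\lceil24b\rceil\le25b$.

Fix $t$. An interval is *hit* when the scan finds a link to an unread slot in it. Consider the first $K/2$ steps. While fewer than $K/(12b)$ intervals have been hit, these intervals and the read slots together cover fewer than $5K\le M/4$ slots. So each step hits a new interval with probability at least $1-(1-q)^{M/2}\ge1/(3b)$. By a Chernoff bound, at least $K/(12b)$ intervals are hit, except with probability $e^{-K/(48b)}$. Thus w.h.p. this holds for all $t$.

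After $K/2$ steps, at most $K/p\le K/(24b)$ intervals contain $p/2$ or more read slots. So at least $K/(24b)$ hit intervals each contain at least $r=\lceil\sqrt b\rceil$ unread slots.

Let $x_{K/2}$ lie in layer $\rho$. In each of these intervals, take a slot $y$ that was hit and the $r$ unread slots nearest to $y$. Both $y$ and all read slots have tentative key at most $\rho+3/2$. Walking from a chosen slot towards $y$, we reach $y$ or a read slot within $r$ positions. Hence every chosen slot has tentative key at most $\rho+r+3/2$.

If $x_K$ lies beyond layer $\rho+r+1$, all chosen slots are pending, and $w_t\ge rK/(24b)\ge K/(24\sqrt b)$. Otherwise the last $K/2$ slots of $A_t$ lie in at most $r+2\le4\sqrt b$ layers, and Lemma 4 gives $w_t\ge K/(8\sqrt b)$. ∎

**Theorem 3.** *If $G$ is connected and unweighted, then w.h.p. all pairs satisfy $c_{\rm bi}(s,t)=O(m^{5/4}k^{-3/4}\log^{3/2}m)$.*

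*Proof.* Let $K$ be the least even integer with $K^2\ge24Cb^{3/2}M\log M$. Then $\Lambda K$ has the claimed order. Since $b\le M$, we have $K\ge Cb\log M$ for large $M$. If $K>M/20$, the bound is trivial, as there are at most $\Lambda M$ entries. Otherwise Lemmas 3 and 6 exclude $K$-separated pairs, and Lemma 2 applies. ∎

In particular, adding $\varepsilon m$ random edges to any connected unweighted graph gives cost $\tilde O(\varepsilon^{-3/4}\sqrt m)$.

### 3.5 Matching Lower Bounds

Fix $0<\gamma<1$, let $k=m^\gamma$, and let $m$ be large. Then $b=m/k$ and $q=1/(2kb^2)$. We build a weighted and an unweighted instance, using respectively

$$h=\Big\lfloor\frac{k^{1/3}}{\log m}\Big\rfloor\qquad\text{and}\qquad h=\Big\lfloor\frac{\min\{k^{1/3},\sqrt b\}}{\log m}\Big\rfloor .$$

Put $L=\lceil3(h+2)\log_2m\rceil$, $\beta=2\lceil b\rceil$ and $a=2\lceil b\sqrt{k/h}\log m\rceil$. Let $N$ be the largest integer with $qN\beta^2\le1-2/h$. Then $N=\Theta(k)$ and $qN\beta^2\ge1-3/h$.

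Take $N$ balanced binary trees with $\beta$ slots each, called *clusters*. Take two further balanced binary trees with $a$ slots each, rooted at $s$ and $t$ and called *terminal trees*. All tree edges have length 1.

Choose one leaf in each tree and join these leaves in a chain by *connectors*. A connector is a path of $2L+1$ edges in the unweighted instance, and one edge of length $2L+1$ in the weighted instance. This uses $(1/2+o(1))m$ edges. Lengthen one connector by further edges of the same kind until there are $m$ edges. The resulting graph $G$ is connected and has maximum degree 3.

The links form a nearly critical random graph on the clusters. A second moment argument, given in the appendix, shows that it joins the terminal trees.

**Lemma 7.** *With probability $1-o(1)$ we have $d(s,t)\le L$.*

We show that such a path is hard to find. Consider a deterministic algorithm that knows $G$ and *probes* at most

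$$Q=b\sqrt{kh}/\log^3m$$

slots. A probe returns all links at the slot, and these links are then *known*.

Call a slot *light* if its length is 1. A path of length at most $L$ only uses links between light slots. Two light slots are *close* if their vertices are at distance at most $L$ in $G$. Let $S$ and $T$ be the sets of slots close to a slot of the terminal tree of $s$ and of $t$, respectively. Then $|S|,|T|\le2a$.

A *passage* is an ordered pair of close slots, possibly equal, neither of which belongs to a terminal tree. Let $\Pi$ be the number of passages. In the weighted instance, $\Pi=N\beta^2$. In the unweighted instance, each slot is close to $O(L)$ connector slots, so $\Pi=N\beta^2+O(ML)$, and $qML=L/b=o(1/h)$. In both cases,

$$q\Pi\le1-1/h.\tag{2}$$

A *$t$-trail* is a sequence of slots $x_0,y_1,x_1,\dots,y_j,x_j$ with $j\ge0$ such that $x_0\in T$, each $(y_i,x_i)$ is a passage, and the pairs $\{x_{i-1},y_i\}$ are distinct links. An unprobed slot is *$t$-active* if it ends a $t$-trail whose links are all known. We define $s$-trails and $s$-active slots in the same way.

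**Lemma 8.** *With probability $1-o(1)$, there are never more than $100a\log m$ slots that are $t$-active, and likewise for $s$.*

*Proof.* Let $Z$ be the number of $t$-trails. By (2), $\mathbb E[Z]\le|T|\sum_j(q\Pi)^j\le2ah$. The conditional expectations $Z_i$ of $Z$ after $i$ probes form a non-negative martingale. By the maximal inequality, they all stay below $ah\log m$ with probability at least $1-2/\log m$. It remains to show that each $t$-active slot contributes at least $h/100$ to $Z_i$.

For a $t$-active slot $x$, fix a trail with known links that ends in $x$. Extend it by $j\le h$ passages that use only unprobed slots and lie in distinct clusters not containing $x$. A probe destroys at most $2\beta$ passages within clusters, so each new passage can be chosen in at least $N\beta^2-2\beta Q-h\beta^2$ ways.

The $j$ required links are distinct pairs of unprobed slots, so they are all present with conditional probability $q^j$. Since $h^3=o(k)$, both $q\beta Q=O(\sqrt{h/k})$ and $qh\beta^2=O(h/k)$ are $o(1/h)$. The expected number of extensions is therefore at least

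$$\sum_{j=1}^h(1-4/h)^j\ge h/100 .$$

Different slots $x$ give different trails, because $x$ is where the first unknown link starts. ∎

**Theorem 4.** *Fix $0<\gamma<1$ and let $k=m^\gamma$. For large $m$ there is a connected graph $G$ with $m$ edges, maximum degree 3, integer lengths at most $m$ and vertices $s,t$ with the following property. Every randomized algorithm that knows $G$ and reads at most $mk^{-1/3}/\log^4m$ adjacency lists of $G_k$ outputs a shortest $s$–$t$ path with probability $o(1)$.*

*There is also an unweighted such graph for the bound $\min\{mk^{-1/3},\,m^{5/4}k^{-3/4}\}/\log^4m$.*

*Proof.* Fix the random bits of the algorithm. Reading a list takes at most three probes. If the output has at most $L+1$ vertices, we also probe all their slots. Since $b\sqrt{kh}=m\sqrt{h/k}$, this takes at most $Q$ probes in either instance. By Lemma 7, it suffices to bound the probability that all links of some simple $t$–$s$ path of length at most $L$ become known.

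Such a path uses a link, since $d_G(s,t)>L$. Its first link starts in $T$ and its last link ends in $S$. Take a minimal run of consecutive links $\{x_0,y_1\},\dots,\{x_j,y_{j+1}\}$ of the path with $x_0\in T$ and $y_{j+1}\in S$. For $1\le i\le j$, the slots $y_i,x_i$ are close. If one of them belonged to a terminal tree, then $x_i\in T$ or $y_i\in S$, contradicting minimality. So $(y_i,x_i)$ is a passage.

Consider the probe, of a slot $x$, after which all links of the run are known for the first time. Just before it, let $\{x_i,y_{i+1}\}$ and $\{x_r,y_{r+1}\}$ be the first and last unknown links of the run. Both contain $x$. At this time $x_i$ is $t$-active and $y_{r+1}$ is $s$-active. These two slots differ, because the path is simple. So the probe reveals a link from $x$ to an active slot.

Given the past, a probe does this with probability at most $q$ times the number of active slots. By Lemma 8, the total probability is at most

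$$o(1)+Q\cdot q\cdot200a\log m=o(1)+O(1/\log m).\qquad∎$$

Theorems 2, 3 and 4 together give the full trade-off.

**Corollary 1.** *Fix $0<\gamma<1$ and let $k=m^\gamma$. Consider the number of list entries that must be read to output a shortest path in $G_k$ with probability $2/3$, for the worst $G$, $s$ and $t$. Over connected unweighted graphs it is*

$$\tilde\Theta\big(m^{1-\gamma/3}\big)\ \text{ if }\gamma\le3/5,\qquad\tilde\Theta\big(m^{(5-3\gamma)/4}\big)\ \text{ if }\gamma\ge3/5 .$$

*Over graphs with maximum degree at most a constant $\Delta\ge3$ and integer lengths at most $m$, it is $\tilde\Theta(m^{1-\gamma/3})$. Bidirectional search attains these bounds.*

## 4 Network Models

### 4.1 Setup and Results

Many network models contain a perturbation in our sense. The rest of the model then needs no analysis.

**Corollary 2.** *Fix $1\le\alpha<2$ and $c,\varepsilon>0$. Give $n$ vertices weights $\omega_v\ge1$ with sum $O(n)$. Let $H$ be an unweighted simple graph whose edges appear independently with probabilities $p_{uv}\ge\min\{1,\varepsilon\omega_u\omega_vn^{-\alpha}\}$. Suppose that with probability $1-o(1)$, all degrees satisfy $\deg(v)\le\omega_v\log^cn$. Then with probability $1-o(1)$, for all pairs and any order of the lists,*

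$$c_{\rm bi}(s,t)=\tilde O\Big(\min\big\{n^{(1+\alpha)/3},\ n^{\alpha/2}\sqrt{d(s,t)}\big\}+\Delta\Big),$$

*where $\Delta$ is the maximum degree of $H$.*

*Proof.* Give $v$ exactly $\lceil\omega_v\log^cn\rceil$ slots, and let $q=\varepsilon n^{-\alpha}/(4\log^{2c}n)$. Then $M=\Theta(n\log^cn)$ and $k=\Theta(n^{2-\alpha})$. The probability $r_{uv}$ that some link joins $u$ and $v$ is at most $p_{uv}$.

Independently of the links, draw $G$ with edge probabilities $(p_{uv}-r_{uv})/(1-r_{uv})$. The union of $G$ and the links, without loops and duplicates, is distributed as $H$. By the degree assumption, the edges of $G$ fit into the slots with probability $1-o(1)$. Leave the other slots empty, condition on $G$, and apply Theorems 1 and 2 with part 2 of Lemma 2. ∎

The case $\alpha=1$ covers sparse Chung–Lu graphs, with no assumption that the weights follow a power law. Larger values of $\alpha$ cover geometric networks.

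*Geometric inhomogeneous random graphs* [10]. Take power-law exponent above 3 and decay parameter $\alpha\in(1,2)$, that is, temperature between $1/2$ and 1. With probability $1-o(1)$, all weights are at most $\sqrt n$ and all degrees are $O(\omega_v\log n)$. Given the weights and positions, edges are independent with $p_{uv}=\Omega((\omega_u\omega_v/n)^\alpha)$. So every pair has the sublinear cost $\tilde O(n^{(1+\alpha)/3})$.

*Long-range percolation.* Take a $D$-dimensional cubic grid on $n$ vertices, and add each pair at distance $r$ independently with probability $\Theta(r^{-\alpha D})$, where $1<\alpha<2$. With probability $1-o(1)$, the degrees are $O(\log n)$ and the diameter is polylogarithmic [5]. Every pair then costs $\tilde O(n^{\alpha/2})$, also under the greedy strategy. Balls in this model grow subexponentially [5], so exponential expansion is not necessary for a polynomial speedup.

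### 4.2 Discussion

The last two models are both homogeneous and geometric. This is the combination usually associated with linear running time [6–8]. Our results show that linear running time is fragile: under a uniform perturbation, it survives only if the number of random edges is $m^{o(1)}$. They also offer a reason for the frequently observed exponent $1/2$, since on a connected unweighted graph any constant fraction of random edges brings the cost down to $\tilde O(\sqrt m)$.

Unlike the conditions of [8], our guarantees are probabilistic and cannot be checked on a given network. The lower bound concerns a worst-case pair and algorithms that output a path. We leave open whether the same exponents are tight for uniformly random pairs, or for computing only the distance.

## Appendix: Omitted Proofs

**Proof of Lemma 2.** *Part 1.* Under either hypothesis, there is an exploration step in which one side, say that of $s$, reads beyond its first $\Lambda K$ entries, while both balls have degree sum above $\Lambda K$. Let $B_s$ and $B_t$ be the balls at the start of this step.

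Each ball has more than $K$ slots, so $A_s$ lies in $B_s$ and $A_t$ lies in $B_t$. The balls are disjoint, so their radii sum to less than $d(s,t)$. Hence $A_s$ and $A_t$ are disjoint, and each meets at most $d(s,t)$ layers.

Suppose a link joins $x\in A_s$ to $y\in A_t$. Since $v(y)\notin B_s$, the vertex $v(x)$ is in the outermost layer of $B_s$. The entry of this link therefore belongs to the current step, and it is among the first $\Lambda K$ entries on the side of $s$. The search would have stopped there at the latest, a contradiction.

*Part 2.* The vertices with a slot in $A_s$ are read first. All but the last of them have all their slots in $A_s$, so their lists have at most $\Lambda K+\Delta$ entries in total. The rest of the argument is unchanged.

*Part 3.* At some point both sides have settled $\Lambda K+2$ vertices and the search continues. In particular, $s$ and $t$ are $K$-large.

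Let $\lambda_s$ be the largest key in $A_s$ for the scan from $s$. A vertex $u\ne s$ with $d(s,u)\le\lambda_s$ is reached, on a shortest path, by an entry at a slot of key less than $d(s,u)$. That slot lies in $A_s$. So at most $\Lambda K+1$ vertices are within distance $\lambda_s$ of $s$. The same holds for $t$ and $\lambda_t$. The distances of the last settled vertices thus sum to more than $\lambda_s+\lambda_t$.

If $A_s$ and $A_t$ shared a slot or were joined by a link, we would have $d(s,t)\le\lambda_s+\lambda_t$, and the search would have stopped. ∎

**Proof of Lemma 7.** Contract each tree to a node, and call the terminal nodes $s$ and $t$. Join two nodes if a link joins slots of their trees, ignoring the pair $st$. These edges are independent.

Two clusters are adjacent with probability $p=1-(1-q)^{\beta^2}$, and $1-4/h\le Np\le1$. A terminal node and a cluster are adjacent with probability $p'=1-(1-q)^{a\beta}=\Theta(\log m/\sqrt{kh})$.

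Let $X$ count the $s$–$t$ paths through at most $h$ clusters. Every tree has diameter at most $2\log_2m$, so $X>0$ implies $d(s,t)\le L$. Since $h^2=o(N)$,

$$\mathbb E[X]=\sum_{j=1}^hN(N-1)\cdots(N-j+1)\,p^{j-1}p'^2=\Theta(hNp'^2)=\Theta(\log^2m).$$

Condition on one such path $P$ being present. Paths that share no cluster with $P$ are independent of it, so they contribute at most $\mathbb E[X]$ to the conditional expectation of $X$.

For any other path $P'$, the edges outside $P$ split into *excursions*. An excursion has both ends on $P$ and at most $h$ inner nodes, none on $P$. No excursion joins $s$ to $t$. The set of excursions determines $P'$: two $s$–$t$ paths with the same edges outside $P$ differ by a subgraph of $P$ with all degrees even, and such a subgraph has no edges.

The excursions of $P'$ are edge-disjoint. So the paths $P'$ contribute at most $\prod_e(1+\Pr[e])\le\exp(\sum_e\Pr[e])$, where $e$ ranges over all possible excursions and $\Pr[e]$ is the probability that $e$ is present. Using $Np\le1$ and $h\le k^{1/3}/\log m$, we get

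$$\sum_e\Pr[e]\le h^2(h+1)p+2h(h+1)p'=O\Big(\frac{h^3}k+\frac{h^{3/2}\log m}{\sqrt k}\Big)=o(1).$$

Hence $\mathbb E[X^2]\le\mathbb E[X]\,(\mathbb E[X]+2)$. Chebyshev's inequality gives $\Pr[X=0]\le2/\mathbb E[X]=o(1)$. ∎
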